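\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\half}{\tfrac12}
\newcommand{\fs}{f_{\pi_0}}

\title{A Short Proof and a Correction of the Robustness Guarantee for Multinomial Noise Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Injecting noise into the weights of an analog neural network can protect its predictions against device errors. Ye et al.\ stated a robustness radius for three-valued multiplicative noise, which they derived by Lagrangian duality and a multinomial summation. Here we replace that derivation with one chain of elementary inequalities. The theorem as printed is false for some noise distributions, and we determine which. When the noise is at least as likely to halve a weight as to leave it intact, our proof gives exactly the printed radius, and this radius is optimal. For all other noise distributions, the printed guarantee has counterexamples as soon as it can give a positive radius, and the same short proof supplies a corrected one. The proof uses only independence and the identity $f+(1-f)=1$.
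\end{abstract}

\section*{Introduction}

An analog deep neural network (DNN) stores its weights as memristor conductances, so the weights used at inference differ from those obtained in training. Noise injection is one way to make a network tolerate such errors \cite{ye2023}. The BayesMulti method of Ye et al.\ \cite{ye2024} multiplies each weight by a random factor $0$, $\half$ or $1$. Their main theorem \cite[Theorem~1]{ye2024} asserts that the noise-averaged prediction survives the halving of any number of weights, together with arbitrary rescalings of a limited number of others.

Guarantees of this kind belong to randomized smoothing \cite{cohen}. General methods for proving them use likelihood ratios \cite{lee}, $f$-divergences \cite{dvijotham}, or optimization over a space of classifiers \cite{zhang}. The argument in \cite{ye2024}, the only one we know for this theorem, takes the last route. It relaxes the network to a function class, passes to a Lagrangian dual, evaluates a divergence by a triple sum, and optimizes the multiplier and the disturbance by cases.

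The closest elementary argument is the randomized ablation proof of Levine and Feizi \cite{levine}: two inputs become identical when a common random mask erases every coordinate in which they differ. Applied to weights, it charges as much for a halving as for an arbitrary error, so it does not give the theorem.

In this study, we count the probability mass shared by the clean and disturbed noise, one weight at a time. The principle is classical. It underlies Le Cam's two-point testing bound \cite[Chapter~2]{tsybakov}, and Lee et al.\ \cite[Section~3.2]{lee} use such an overlap for uniform noise. Our contribution is to show that it replaces the whole derivation in \cite{ye2024}, and to find and repair an error in the statement. No outside result is needed in any of the proofs.

\section*{Results}

\subsection*{Robustness from Shared Probability Mass}

We use the setting of \cite{ye2024}. Fix an input, and let $f(\theta)\in[0,1]$ be the score of the predicted class at weights $\theta\in\mathbb{R}^\Theta$. Nothing else is assumed about $f$. The noise $\eta\sim\pi_0$ has independent coordinates with
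\[
\Pr(\eta_i=0)=p_1,\qquad \Pr(\eta_i=\half)=p_2,\qquad \Pr(\eta_i=1)=p_3=1-p_1-p_2,
\]
all three being positive. With $*$ denoting the coordinatewise product, put
\[
\fs(\theta)=\E f(\theta*\eta),\qquad F=\fs(\theta_0).
\]
We call $F$ the \emph{clean score} and $\fs(\theta_0*\delta)$ the \emph{disturbed score}. The admissible disturbances form the set
\[
\B_r=\{\delta\in\mathbb{R}^\Theta: s(\delta)\le r\},\qquad
s(\delta)=\|\delta-1\|_0+\|\delta-0.5\|_0-\Theta .
\]
A coordinate in $\{\half,1\}$ is counted by one of the two norms and any other coordinate by both. Thus $s(\delta)$ is the number of coordinates outside $\{\half,1\}$.

The claim of \cite[Theorem~1 and Supplementary Note~3]{ye2024} is that a score $F>\half$ stays above $\half$ throughout $\B_r$ if
\begin{equation}\label{eq:printed}
r\le\frac{\ln(1.5-F)-\Theta\ln(1-p_2)}{\ln p_1-\ln(1-p_2)} .
\end{equation}
The reason to expect such a bound is that $\eta_i$ and $\delta_i\eta_i$ always share mass $p_1$ at $0$. If $\delta_i\in\{\half,1\}$, they also share mass at least $\min(p_2,p_3)$ at $\half$.

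\begin{theorem}[Robustness guarantee]\label{thm:main}
Let $q=p_1+\min(p_2,p_3)$. Every $\delta\in\B_r$ satisfies
\begin{equation}\label{eq:bound}
\fs(\theta_0*\delta)\ge F-1+p_1^{\,r}q^{\,\Theta-r}.
\end{equation}
Consequently the disturbed score is at least $\half$ throughout $\B_r$ if
\begin{equation}\label{eq:radius}
r\le R:=\frac{\ln(1.5-F)-\Theta\ln q}{\ln p_1-\ln q},
\end{equation}
and it exceeds $\half$ whenever $s(\delta)<R$. If $p_3\le p_2$, then $q=1-p_2$ and \eqref{eq:radius} is exactly \eqref{eq:printed}.
\end{theorem}

Supplementary Note~1 contains the entire proof. The other two notes serve only to show what can and cannot be improved.

\subsection*{Discussion on the Validity of the Printed Radius}

\subsubsection*{A counterexample with one weight}

Condition \eqref{eq:printed} is not sufficient for all noise distributions. Take
\[
\Theta=1,\quad \theta_0=1,\quad (p_1,p_2,p_3)=(0.1,0.1,0.8),\quad
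f(\theta)=\min\{1,\max\{0,2\theta-1\}\}.
\]
Then $F=0.8$, and the right side of \eqref{eq:printed} is $\ln(9/7)/\ln 9>0$. The disturbance $\delta=\half$ lies in $\B_0$, so it should be harmless. But $\delta\eta\le\half$ always, and the disturbed score is $0$.

The error is in the description of the set $\mathcal H_2$ in the proof of \cite[Lemma~1]{ye2024}. For $\delta_i=\half$, the common support of $\eta_i$ and $\delta_i\eta_i$ is taken there to be $\{0,1\}$, which gives shared mass $p_1+p_3$. The common support is in fact $\{0,\half\}$, and the shared mass is $q$.

\subsubsection*{The dividing line}

The next theorem shows that the condition $p_3\le p_2$, and the allowance for a tie at the endpoint, would be needed in any proof.

\begin{theorem}[Range of validity]\label{thm:range}
Let $r\in\{0,\dots,\Theta\}$ and $c=p_1^{\,r}(1-p_2)^{\Theta-r}$, so that \eqref{eq:printed} reads $F\ge\frac32-c$.
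\begin{enumerate}
\item[(a)] Suppose $p_3>p_2$, $r<\Theta$ and $c>\half$. Then some model satisfies \eqref{eq:printed} strictly and has disturbed score below $\half$ at some $\delta\in\B_r$.
\item[(b)] Suppose $p_3\le p_2$ and $F\in(\half,1]$. If \eqref{eq:printed} fails, some model with clean score $F$ has disturbed score below $\half$ at some $\delta\in\B_r$. If \eqref{eq:printed} is an equality, the disturbed score can equal $\half$.
\end{enumerate}
\end{theorem}

The side conditions in (a) exclude only degenerate cases. If $c\le\half$, no model satisfies \eqref{eq:printed} strictly. If $r=\Theta$, conditions \eqref{eq:printed} and \eqref{eq:radius} coincide. The proof is in Supplementary Note~2. For $p_3>p_2$ we do not claim that \eqref{eq:radius} is optimal. Supplementary Note~3 gives the exact worst case for all parameters as a small linear program, which decides every remaining instance of the printed claim.

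\subsubsection*{Large networks}

Tolerating arbitrarily many halvings is expensive. Since $q=1-\max(p_2,p_3)$, a radius $R\ge0$ requires $q^\Theta\ge\half$, and hence $\max(p_2,p_3)\le(\ln2)/\Theta$. The printed radius likewise requires $p_2\le(\ln 2)/\Theta$. However, an undisturbed weight contributes a factor of exactly $1$ to the product in our proof. If $\delta$ halves $l$ weights, the same proof therefore gives
\[
\fs(\theta_0*\delta)\ge F-1+p_1^{\,s(\delta)}q^{\,l},
\]
which does not involve $\Theta$.

\section*{Conclusion}

The robustness guarantee for multinomial noise follows from multiplying the masses that the clean and disturbed noise share in each coordinate. This proves the radius of Ye et al.\ when $p_3\le p_2$, where it is optimal. When $p_3>p_2$ their statement is false in general, and replacing $1-p_2$ by $p_1+p_2$ repairs the radius. These findings concern the worst-case theorem only, and do not bear on the device measurements or experiments in \cite{ye2024}.

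\bigskip
\begin{center}{\Large\bfseries Supplementary Information}\end{center}

\section*{Supplementary Note 1: Proof of the Robustness Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta\in\B_r$. For $x\in\{0,\half,1\}$ and $z\in\{0,\half,1\}^\Theta$, put
\[
w_i(x)=\min\{\Pr(\eta_i=x),\ \Pr(\delta_i\eta_i=x)\},\qquad w(z)=\prod_i w_i(z_i).
\]
Then $w_i(0)=p_1$ for every $i$. Also $w_i(\half)\ge\min(p_2,p_3)$ if $\delta_i\in\{\half,1\}$, which holds for all but at most $r$ indices. By independence, each of $\delta*\eta$ and $\eta$ equals $z$ with probability at least $w(z)$. Since $f\ge0$, $1-f\ge0$ and $p_1<q$,
\begin{align*}
\fs(\theta_0*\delta)+(1-F)
&\ge\sum_z w(z)f(\theta_0*z)+\sum_z w(z)\bigl(1-f(\theta_0*z)\bigr)\\
&=\prod_i\bigl(w_i(0)+w_i(\half)+w_i(1)\bigr)\ \ge\ p_1^{\,r}q^{\,\Theta-r}.
\end{align*}
This is \eqref{eq:bound}. Its right side is strictly decreasing in $r$ and equals $\half$ at $r=R$, so taking $r=s(\delta)$ gives both consequences.
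\end{proof}

\section*{Supplementary Note 2: Counterexamples and Optimality}

\textbf{(Test models)} Fix $r\in\{0,\dots,\Theta\}$, and write $n=\Theta-r$ and $D=\{0,\half,1\}^\Theta$. Let $\theta_0=(1,\dots,1)$, and let $\bar\delta\in\B_r$ have its first $r$ entries equal to $3$ and the others equal to $\half$. For $0\le j\le n$, let $S_j$ consist of the vectors in $S=\{0\}^r\times\{0,\half\}^n$ with exactly $j$ nonzero entries. Then
\[
a_j:=\Pr(\eta\in S_j)=\binom nj p_1^{\Theta-j}p_2^{\,j},\qquad
b_j:=\Pr(\bar\delta*\eta\in S_j)=\binom nj p_1^{\Theta-j}p_3^{\,j}.
\]
Their sums are $a:=\sum_j a_j=p_1^{\,r}(p_1+p_2)^n$ and $\sum_j b_j=p_1^{\,r}(p_1+p_3)^n=c$.

Given $t_0,\dots,t_n\in[0,1]$, let $f$ equal $t_j$ on $S_j$, $1$ on $D\setminus S$, and $0$ outside $D$. Since $3\eta_i\in\{0,\frac32,3\}$ and $\eta_i/2\in\{0,\frac14,\half\}$, the vector $\bar\delta*\eta$ never lies in $D\setminus S$. Therefore
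\begin{equation}\label{eq:test}
\fs(\theta_0)=1-\sum_j a_j(1-t_j),\qquad \fs(\theta_0*\bar\delta)=\sum_j b_jt_j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
(a) Here $a<c$. Give all $t_j$ a common value $t$. At $t=1/(2c)\in(0,1)$, the disturbed score is $ct=\half$ and the clean score is
\[
1-a(1-t)>1-c(1-t)=\tfrac32-c .
\]
Decreasing $t$ slightly keeps the clean score above $\frac32-c$ and brings the disturbed score below $\half$.

(b) Here $c\le a$, and $a_0=b_0>0$. The events $\{\eta\in S\}$ and $\{\bar\delta*\eta\in S\setminus S_0\}$ are disjoint, because the second requires some $\eta_i=1$ and the first forbids it. Hence $a+(c-a_0)\le1$. As $c-a_0<a$, it follows that $c-a_0<\half$.

Take $t_j=1$ for $j\ge1$, and choose $t_0$ so that $a_0(1-t_0)=\min(1-F,a_0)$. By \eqref{eq:test}, the clean score is at least $F$ and the disturbed score is
\[
\max(F-1+c,\ c-a_0).
\]
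If $F<\frac32-c$, this is below $\half$. Multiplying $f$ by a constant in $(0,1]$ then makes the clean score exactly $F$ without raising the disturbed score. If $F=\frac32-c$, then $1-F=c-\half<a_0$, so the clean score is $F$ and the disturbed score is $\half$.
\end{proof}

\section*{Supplementary Note 3: The Exact Worst Case}

The test models are extremal for all parameters. The grouping into regions of constant likelihood ratio used here is the method of Lee et al.\ \cite{lee}.

\begin{theorem}[Exact certificate]
Let $r\in\{0,\dots,\Theta\}$ and $F_0\in[0,1]$. The least disturbed score, over all models with clean score at least $F_0$ and all $\delta\in\B_r$, is
\[
\min\Bigl\{\sum_j b_jt_j\ :\ t\in[0,1]^{n+1},\ \sum_j a_j(1-t_j)\le1-F_0\Bigr\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:test}, this value is attained. Conversely, take any such $f$, $\theta_0$ and $\delta$, and order the coordinates so that $\delta_i\in\{\half,1\}$ for $i>r$. Let $K=\{i>r:\delta_i=1\}$. Define $g(z)$ as the mean of $f(\theta_0*z)$ after the entries $z_i$, $i\in K$, are replaced by fresh independent noise. The clean and disturbed scores are then $\E g(\eta)$ and $\E g(\delta*\eta)$. As $g$ ignores the coordinates in $K$, resetting $\delta_i=\half$ on $K$ changes neither expectation.

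After this change, each $z\in S_j$ satisfies
\[
\Pr(\eta=z)=p_1^{\Theta-j}p_2^{\,j},\qquad \Pr(\delta*\eta=z)\ge p_1^{\Theta-j}p_3^{\,j}.
\]
Let $t_j$ be the average of $g$ over $S_j$. Since $0\le g\le1$,
\[
1-F_0\ge\E[1-g(\eta)]\ge\sum_j a_j(1-t_j),\qquad \E g(\delta*\eta)\ge\sum_j b_jt_j .
\]
So $t$ is feasible, and the disturbed score is at least the stated minimum.
\end{proof}

\end{document}
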